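\documentclass{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\newcommand{\TG}{{\scriptscriptstyle\mathrm{TG}}}
\newcommand{\ITG}{{\scriptscriptstyle\mathrm{ITG}}}
\newcommand{\nc}{n_{\mathrm c}}
\newcommand{\Ac}{A_{\mathrm c}}
\newcommand{\ec}{\mathbf e_{\mathrm c}}
\newcommand{\tec}{\widetilde{\mathbf e}_{\mathrm c}}
\newcommand{\tA}{\widetilde A}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\Nul}{\mathcal N}
\newcommand{\Ran}{\mathcal R}

\numberwithin{equation}{section}

\begin{document}

\title[A short proof of a two-grid identity]{A short proof of the two-grid convergence identity for nonsymmetric positive definite systems}
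\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $A$ be a nonsymmetric positive definite matrix, and let $M$ be a symmetric positive definite smoother with $\|I-M^{-1}A\|_{M}\leq 1$. For a full-rank restriction $R$ and the prolongation $M^{-1}A^{T}R^{T}$, X.~Xu expressed the $M$-norm of the exact two-grid iteration matrix through a single eigenvalue. We give a short proof of this identity. Interchanging two maxima turns the norm into a Rayleigh quotient on the null space of $RA$, and interchanging two matrix factors identifies the eigenvalue. The null-space condition in the original statement is not needed. Xu's results on optimal and nested restrictions follow in a few lines each.
\end{abstract}

\maketitle

\section{Introduction}

A two-grid method for a linear system $A\bu=\mathbf f$ alternates a cheap smoothing iteration with a correction computed in a smaller space; see, e.g.,~\cite{Trottenberg2001}. When $A$ is symmetric positive definite (SPD), the Galerkin correction is an orthogonal projection in the energy inner product, and the convergence factor is known exactly~\cite{XZ2002,Falgout2005,Notay2015,XZ2017}. Optimal coarse spaces can be read off from such formulas~\cite{XZ2017,Brannick2018,GN2019}.

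For nonsymmetric $A$, one can study the eigenvalues or the field of values of the iteration matrix~\cite{Notay2010,Notay2020}, or choose the transfer operators so that the correction is orthogonal in some other inner product~\cite{Southworth2024}. X.~Xu~\cite{Xu2022} takes the second route. Suppose that $A$ is positive definite, that $M$ is an SPD smoother with $\|I-M^{-1}A\|_{M}\leq1$, and that the restriction $R$ has full row rank $\nc$. Take the prolongation $P=M^{-1}A^{T}R^{T}$, and put
\begin{equation}\label{defs}
\Pi:=P(RAP)^{-1}RA,\qquad \tA:=A+A^{T}-AM^{-1}A^{T}.
\end{equation}
Under the further condition
\begin{equation}\label{null}
\Nul(\tA)\cap\Nul(RA)=\{0\}
\end{equation}
on the null spaces, \cite[Theorem~3.3]{Xu2022} states that the iteration matrix $E_{\TG}$ satisfies
\begin{equation}\label{xu}
\|E_{\TG}\|_{M}=\sqrt{1-\lambda_{\nc+1}\big(M^{-1}\tA(I-\Pi)\big)},
\end{equation}
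where $\lambda_{i}$ is the $i$th smallest eigenvalue. The two earlier derivations closest to this note are as follows.

\begin{itemize}[leftmargin=0.8cm]
\item Xu's proof conjugates by $M^{1/2}$ and expresses the norm through the auxiliary matrix $\Pi+M^{-1}\tA(I-\Pi)$. It then uses an orthogonal block decomposition, a two-sided spectral bound for one block, and a rank lemma to pass from that matrix to the one in~\eqref{xu}.

\item Nabben and Rooch~\cite[Theorem~3.16]{NR2026b}, building on~\cite{NR2026a}, treat general inner products and smoothers. They go through the same auxiliary matrix, and handle it by their Proposition~3.11 and two lemmas quoted from earlier work (which we know only through their account). They assume that $I-M^{-1}A$ is a nonsingular strict contraction, so their theorem does not cover every case of~\eqref{xu}.
\end{itemize}

The purpose of this note is a shorter proof, which has two steps.

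\begin{itemize}[leftmargin=0.8cm]
\item Testing the error against vectors of $\Nul(RA)$ removes the coarse-grid correction from the problem. One line then expresses $\|E_{\TG}\|_{M}$ through the minimum of $\bw^{T}\tA\bw/\bw^{T}M\bw$ on $\Nul(RA)$.

\item This minimum is the eigenvalue in~\eqref{xu}, because the products $YZ$ and $ZY$ of two matrices have the same eigenvalues apart from zeros.
\end{itemize}
The auxiliary matrix, the matrix square roots, the block decomposition, and the rank lemma all disappear, and~\eqref{null} is not used.

The ingredients are classical. The first step is the equality of the norms of an operator and its adjoint; compare~\cite[Theorem~3.2]{NR2026a}. Working on the orthogonal complement of the coarse space is familiar from the SPD theory~\cite{XZ2017,Brannick2018,GN2019}. The second step is a form of Golub's treatment of linearly constrained Rayleigh quotients~\cite{Golub1973}. Xu himself factors the complementary projector and reverses the product in the proofs of~\cite[Theorem~3.5]{Xu2022} and~\cite[Corollary~3.5]{Xu2024}, in each case after the identity has been established. Our contribution is to see that these two steps alone prove the identity.

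Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:TG} proves the identity and derives its two applications from~\cite{Xu2022}. Section~\ref{sec:iTG} gives a short proof of the estimates in~\cite{Xu2022} for inexact coarse solvers, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

All matrices are real. We use the following notation.

\begin{itemize}[leftmargin=2.3cm]
\item[$\Ran(\cdot)$, $\Nul(\cdot)$:] range and null space.
\item[$\lambda_{i}(\cdot)$:] the $i$th smallest eigenvalue, counted with algebraic multiplicity, when the spectrum is real.
\item[$\langle\cdot,\cdot\rangle_{X}$:] the inner product $\langle\bv,\bw\rangle_{X}=\bw^{T}X\bv$ of an SPD matrix $X$.
\item[$\|\cdot\|_{X}$:] the corresponding vector norm and operator norm.
\end{itemize}

Two textbook facts will be used. First, if $Q$ is the $X$-orthogonal projector onto a subspace $\mathcal V\neq\{0\}$, then
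\begin{equation}\label{dual}
\|Q\mathbf y\|_{X}=\max\big\{\langle\mathbf y,\bw\rangle_{X}:\bw\in\mathcal V,\ \|\bw\|_{X}=1\big\}.
\end{equation}
This is the Cauchy--Schwarz inequality, since $\langle\mathbf y,\bw\rangle_{X}=\langle Q\mathbf y,\bw\rangle_{X}$ for $\bw\in\mathcal V$. Second, if $Y\in\mathbb R^{n\times m}$ and $Z\in\mathbb R^{m\times n}$ with $m\leq n$, then the eigenvalues of $YZ$ are those of $ZY$ together with $n-m$ zeros~\cite[Theorem~1.3.22]{Horn2013}.

The following assumptions are in force until the end of Section~\ref{sec:TG}.

\begin{itemize}[leftmargin=0.8cm]
\item $A\in\mathbb R^{n\times n}$ satisfies $\bv^{T}A\bv>0$ for all $\bv\neq0$; in particular, it is nonsingular.
\item $M\in\mathbb R^{n\times n}$ is SPD and $\|I-M^{-1}A\|_{M}\leq1$.
\item $R\in\mathbb R^{\nc\times n}$ has rank $\nc<n$, and $P=M^{-1}A^{T}R^{T}$.
\end{itemize}

Then $P$ has rank $\nc$ and $RA=P^{T}M$. Hence $\Ac:=RAP=P^{T}MP$ is SPD, and $\Pi=P(P^{T}MP)^{-1}P^{T}M$ is the $M$-orthogonal projector onto $\Ran(P)$. Consequently,
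\begin{equation}\label{proj}
\text{$I-\Pi$ is the $M$-orthogonal projector onto $\Nul(P^{T}M)=\Nul(RA)$,}
\end{equation}
a subspace of dimension $n-\nc$.

\begin{algorithm}[!htbp]
\caption{\ One two-grid cycle from $\bu^{(0)}$, with an exact coarse solve.}\label{alg:TG}
\begin{algorithmic}[1]
\State Smooth: $\bu^{(1)}=\bu^{(0)}+M^{-1}(\mathbf f-A\bu^{(0)})$
\State Solve: $\Ac\ec=R(\mathbf f-A\bu^{(1)})$
\State Correct: $\bu_{\TG}=\bu^{(1)}+P\ec$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:TG} multiplies the error $\bu-\bu^{(0)}$ by
\begin{displaymath}
E_{\TG}=(I-\Pi)(I-M^{-1}A).
\end{displaymath}
By~\eqref{proj} and the assumption on $M$, we have $\|E_{\TG}\|_{M}\leq1$.

\section{Convergence analysis of Algorithm~\ref{alg:TG}}\label{sec:TG}

We prove~\eqref{xu} together with a variational formula for the eigenvalue.

\begin{theorem}\label{thm:identity}
Under the assumptions of Section~{\rm\ref{sec:pre}}, with $\Pi$ and $\tA$ as in~\eqref{defs},
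\begin{displaymath}
\|E_{\TG}\|_{M}=\sqrt{1-\sigma_{\TG}},
\end{displaymath}
where
\begin{equation}\label{sigma}
\sigma_{\TG}:=\min_{\substack{\bw\in\Nul(RA)\\ \|\bw\|_{M}=1}}\bw^{T}\tA\bw
=\lambda_{\nc+1}\big(M^{-1}\tA(I-\Pi)\big).
\end{equation}
\end{theorem}

\begin{proof}
Let $\bv$ range over the $M$-unit vectors of $\mathbb R^{n}$, and $\bw$ over those of $\Nul(RA)$. Apply~\eqref{dual} with $Q=I-\Pi$, interchange the maxima, and apply~\eqref{dual} with $Q=I$:
\begin{equation}\label{swap}
\|E_{\TG}\|_{M}=\max_{\bv}\max_{\bw}\,\bw^{T}(M-A)\bv=\max_{\bw}\|(I-M^{-1}A^{T})\bw\|_{M}.
\end{equation}
Expanding the square gives $\|(I-M^{-1}A^{T})\bw\|_{M}^{2}=1-\bw^{T}\tA\bw$. Thus $\|E_{\TG}\|_{M}^{2}=1-\sigma_{\TG}$, and $\sigma_{\TG}\geq0$ because $\|E_{\TG}\|_{M}\leq1$.

Let the $n-\nc$ columns of $W$ be an $M$-orthonormal basis of $\Nul(RA)$, so that $I-\Pi=WW^{T}M$. Then
\begin{displaymath}
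M^{-1}\tA(I-\Pi)=(M^{-1}\tA W)(W^{T}M)
\end{displaymath}
has $\nc$ zero eigenvalues followed by those of the reversed product $W^{T}\tA W$. The latter matrix is symmetric, and its least eigenvalue is $\min_{\bw}\bw^{T}\tA\bw=\sigma_{\TG}\geq0$. Hence $\sigma_{\TG}$ occupies position $\nc+1$ in increasing order.
\end{proof}

\begin{remark}\label{rmk:null}
Condition~\eqref{null} only decides whether $\sigma_{\TG}$ is positive. Indeed, \eqref{swap} with $I$ in place of $I-\Pi$ gives
\begin{displaymath}
1\geq\|I-M^{-1}A\|_{M}^{2}=1-\min_{\|\bw\|_{M}=1}\bw^{T}\tA\bw,
\end{displaymath}
so $\tA$ is positive semidefinite. Thus $\bw^{T}\tA\bw=0$ exactly when $\tA\bw=0$. By~\eqref{sigma}, $\|E_{\TG}\|_{M}<1$ if and only if~\eqref{null} holds, which is the criterion in~\cite{Xu2022}.
\end{remark}

\begin{remark}
For a suitable $W$, the matrix $W^{T}\tA W$ is the block $X_{3}$ in Xu's proof. There it is extracted from $\Pi+M^{-1}\tA(I-\Pi)$, whose $\nc$ additional eigenvalues equal to one have to be ruled out as the minimum. In~\eqref{swap} the coarse space never enters, so these eigenvalues do not arise.
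\end{remark}

In the variational formula, $R$ appears only through the subspace $\Nul(RA)$. This makes both applications in~\cite{Xu2022} immediate. The first, \cite[Theorem~3.5]{Xu2022}, describes optimal restrictions.

\begin{corollary}\label{cor:opt}
Let $\bv_{1},\ldots,\bv_{n}$ be $M$-orthonormal, with $\tA\bv_{i}=\mu_{i}M\bv_{i}$ and $\mu_{1}\leq\cdots\leq\mu_{n}$. Under the assumptions of Section~{\rm\ref{sec:pre}},
\begin{displaymath}
\|E_{\TG}\|_{M}\geq\sqrt{1-\mu_{\nc+1}}.
\end{displaymath}
Equality holds when $\Nul(R)=\Span\{A\bv_{\nc+1},\ldots,A\bv_{n}\}$.
\end{corollary}

\begin{proof}
The dimensions of $\Nul(RA)$ and $\Span\{\bv_{1},\ldots,\bv_{\nc+1}\}$ add up to $n+1$, so these spaces share an $M$-unit vector $\bw$. Hence $\sigma_{\TG}\leq\bw^{T}\tA\bw\leq\mu_{\nc+1}$. For the stated choice of $R$ we have $\Nul(RA)=\Span\{\bv_{\nc+1},\ldots,\bv_{n}\}$, and the minimum in~\eqref{sigma} is $\mu_{\nc+1}$.
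\end{proof}

The second, \cite[Theorem~3.7]{Xu2022}, compares nested restrictions.

\begin{corollary}\label{cor:nested}
Under the assumptions of Section~{\rm\ref{sec:pre}}, let $\widehat R$ have full row rank less than $n$, and let $\widehat E_{\TG}$ be the iteration matrix for the pair $\widehat R$, $M^{-1}A^{T}\widehat R^{T}$. If $\Ran(R^{T})\subseteq\Ran(\widehat R^{T})$, then $\|\widehat E_{\TG}\|_{M}\leq\|E_{\TG}\|_{M}$.
\end{corollary}

\begin{proof}
The hypothesis gives $\Nul(\widehat RA)\subseteq\Nul(RA)$, and the minimum in~\eqref{sigma} cannot decrease when it is taken over a subset.
\end{proof}

\section{Analysis of an inexact variant of Algorithm~\ref{alg:TG}}\label{sec:iTG}

Orthogonality also shortens the inexact theory of~\cite{Xu2022}. In this section $A$ is any nonsingular matrix, $X$ is any SPD matrix, $R$ has full row rank $\nc<n$, and $P=X^{-1}A^{T}R^{T}$. As before, $\Ac=RAP=P^{T}XP$, and~\eqref{proj} holds with $X$ in place of $M$.

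Let $\bu^{(\nu)}$ be obtained from $\bu^{(0)}$ by any smoothing procedure. Let $\ec$ solve $\Ac\ec=R(\mathbf f-A\bu^{(\nu)})$, let $\tec$ be an approximation to $\ec$, and set
\begin{displaymath}
\bu_{\TG}=\bu^{(\nu)}+P\ec,\qquad \bu_{\ITG}=\bu^{(\nu)}+P\tec.
\end{displaymath}
The next statement contains~\cite[Theorem~4.1 and Corollary~4.3]{Xu2022}. The orthogonality behind it already appears in the proof of that corollary.

\begin{theorem}\label{thm:iTG}
Put $d=\|\bu-\bu^{(0)}\|_{X}$. Suppose that $\|\bu-\bu_{\TG}\|_{X}\leq\rho d$ and $\|\ec-\tec\|_{\Ac}\leq\varepsilon\|\ec\|_{\Ac}$, where $0\leq\varepsilon\leq1$.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=1cm]
\item If $\|\bu-\bu^{(\nu)}\|_{X}\leq\tau d$, then $\|\bu-\bu_{\ITG}\|_{X}\leq\sqrt{\rho^{2}+\varepsilon^{2}(\tau^{2}-\rho^{2})}\,d$.
\item If $\|\bu_{\TG}-\bu^{(\nu)}\|_{X}\leq\eta d$, then $\|\bu-\bu_{\ITG}\|_{X}\leq\sqrt{\rho^{2}+\varepsilon^{2}\eta^{2}}\,d$.
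\end{enumerate}
\end{theorem}

\begin{proof}
The vector $\bu-\bu_{\TG}=(I-\Pi)(\bu-\bu^{(\nu)})$ is $X$-orthogonal to $\Ran(P)$. Hence, for every $\mathbf z\in\mathbb R^{\nc}$,
\begin{displaymath}
\|\bu-\bu^{(\nu)}-P\mathbf z\|_{X}^{2}=\|\bu-\bu_{\TG}\|_{X}^{2}+\|\ec-\mathbf z\|_{\Ac}^{2}.
\end{displaymath}
Taking $\mathbf z=\tec$ and then $\mathbf z=0$ gives
\begin{align*}
\|\bu-\bu_{\ITG}\|_{X}^{2}&\leq\|\bu-\bu_{\TG}\|_{X}^{2}+\varepsilon^{2}\|\ec\|_{\Ac}^{2}\\
&=(1-\varepsilon^{2})\|\bu-\bu_{\TG}\|_{X}^{2}+\varepsilon^{2}\|\bu-\bu^{(\nu)}\|_{X}^{2}.
\end{align*}
The second line yields~(i). The first yields~(ii), since $\|\ec\|_{\Ac}=\|\bu_{\TG}-\bu^{(\nu)}\|_{X}$.
\end{proof}

\begin{remark}\label{rmk:general}
Suppose that smoothing multiplies the error by a matrix $S$ with $\|S\|_{X}\leq1$. The least $\rho$ valid for all $\bu^{(0)}$ is then $\|(I-\Pi)S\|_{X}$. With $\tA_{X}:=X-XSX^{-1}S^{T}X$, we have
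\begin{displaymath}
\langle S\bv,\bw\rangle_{X}=\langle\bv,X^{-1}S^{T}X\bw\rangle_{X},\qquad
\|X^{-1}S^{T}X\bw\|_{X}^{2}=\|\bw\|_{X}^{2}-\bw^{T}\tA_{X}\bw.
\end{displaymath}
The proof of Theorem~\ref{thm:identity} therefore applies with $X$, $S$, $X^{-1}S^{T}X$, and $\tA_{X}$ in place of $M$, $I-M^{-1}A$, $I-M^{-1}A^{T}$, and $\tA$. It gives
\begin{displaymath}
\|(I-\Pi)S\|_{X}^{2}=1-\lambda_{\nc+1}\big(X^{-1}\tA_{X}(I-\Pi)\big).
\end{displaymath}
If $\|S\|_{X}<1$, this eigenvalue is the least positive one. We thus recover, for real matrices, the presmoothing identity of~\cite[Theorem~3.16]{NR2026b}, with no need for $S$ to be nonsingular.
\end{remark}

\section{Conclusions}\label{sec:con}

For a nonexpansive SPD smoother $M$ and the prolongation $M^{-1}A^{T}R^{T}$, the two-grid convergence factor is determined by the least value of the form $\bw^{T}\tA\bw$ on the $M$-unit sphere of $\Nul(RA)$. Xu's identity is the spectral expression of this fact. His convergence criterion, optimal restrictions, and monotonicity theorem are elementary properties of the same minimum.

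\end{document}
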